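\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\X}{\mathscr{X}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\uv}{\mathbf{u}}

\begin{document}
\title{Private Information Retrieval from MDS Coded Data by Solving One Linear Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tajeddine, Gnilke and El Rouayheb proved that a file stored with any linear $(n,k)$ MDS code, $k<n$, can be retrieved privately from non-colluding nodes at a download cost of $\frac{1}{1-R}$ per unit of data, where $R=k/n$. Their scheme is linear over the field of the code, and its queries do not depend on the generator matrix. We give a proof of a few lines, using a different scheme with the same properties. The user picks a random solution of one linear matrix equation and sends each of its $n$ rows to $k$ nodes. There is no interference to cancel and no schedule of retrieved symbols to verify. A second equation gives download cost $\frac{b+\delta k}{\delta}$ against $b$ colluding nodes, for any linear MDS code and positive integers $b,\delta$ with $b+\delta k\le n$, provided that files are divided into enough stripes. This covers the two collusion theorems of the same authors and repairs a gap in the proof of the more general one.
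\end{abstract}

\section{Introduction}

A collection of files is spread over the $n$ nodes of a distributed storage system (DSS) by an $(n,k)$ maximum distance separable (MDS) code. A user wants one of the files and does not want any node to learn which. This is the problem of private information retrieval (PIR) from coded data. The main theorem of Tajeddine, Gnilke and El Rouayheb \cite[Theorem~1]{TGE} says that, if the nodes do not collude, it suffices to download $n/(n-k)$ symbols per symbol of the file. This ratio is called the communication price of privacy (cPoP). We give a simpler proof of their theorem. The idea is already visible with three nodes.

\begin{example}\label{ex:intro}
There are $m$ files $(a_i,b_i)$, each consisting of two bits. Nodes $1,2,3$ store the vectors $\mathbf a$, $\mathbf b$ and $\mathbf a+\mathbf b$. To get file $f$, the user picks random vectors $\vv_1,\vv_2,\vv_3\in GF(2)^m$ subject to
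\[
\vv_1+\vv_2+\vv_3=\ev_f,
\]
where $\ev_f$ is the $f$th unit vector. Node $1$ is sent $(\vv_1,\vv_2)$, node $2$ is sent $(\vv_2,\vv_3)$, and node $3$ is sent $(\vv_3,\vv_1)$. Each node returns the inner products of its two vectors with its data. Any two of the three vectors are jointly uniform, so no node learns anything about $f$. Each $\vv_j$ is answered by two nodes, so the user learns $(\vv_j\cdot\mathbf a,\ \vv_j\cdot\mathbf b)$. These three pairs add up to $(a_f,b_f)$. The cPoP is $6/2=n/(n-k)$.
\end{example}

\noindent{\em Replication-based PIR:}
PIR was introduced by Chor, Goldreich, Kushilevitz and Sudan \cite{CGKS} for nodes that each hold the whole database. A standard method in that setting is to secret-share the unit vectors that select the file. With $n$ replicas of which any $k$ may collude, this gives cPoP $n/(n-k)$; see \cite[Example~3]{FGHK} and \cite{BE}. The form of secret sharing that we use is the coset coding of Ozarow and Wyner \cite{OW}, which is a ramp scheme in the sense of Blakley and Meadows \cite{BM}.

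\noindent{\em Coded PIR:}
Chan, Ho and Yamamoto \cite{CHY} studied the tradeoff between storage and download, and \cite{TGE} gave explicit schemes for every MDS code. Theorem~1 of \cite{TGE} also follows from the later constructions of Freij-Hollanti, Gnilke, Hollanti and Karpuk \cite{FGHK} and of Kumar, Lin, Rosnes and Graell i Amat \cite{KLRG}. Zhou, Tian, Sun and Liu \cite{ZTSL} gave a compact scheme that attains, in expected download, even the exact optimum for finitely many files found by Banawan and Ulukus \cite{BU}. These are the simplest proofs known to us, and they follow one plan. Each response is an interference term, possibly plus a wanted coded symbol. A schedule says which symbol is fetched from which node in which sub-query. One checks that every sub-query leaves $k$ nodes returning pure interference, and that every stripe is hit at $k$ distinct nodes (\cite[Claim~1]{TGE}, \cite[Lemma~1]{ZTSL}). The user then decodes the interference, subtracts it, and decodes the stripes.

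Sending the same query to $k$ nodes is also an existing device. Banawan and Ulukus \cite{BU} use it to collect side information. The closest work to ours is that of Zhang and Ge \cite{ZG}, in which every $k$-subset of nodes shares a query and an auxiliary MDS code is used to cancel interference. Their scheme needs a large field and a file size exponential in the number of files. Fazeli, Vardy and Yaakobi \cite{FVY} emulate replicas by \emph{disjoint} sets of coded nodes.

\noindent{\em Contributions:}
We let $n$ \emph{overlapping} sets of $k$ nodes emulate $n$ replicas. A single node then sees exactly what $k$ colluding replicas would see, and coset coding hides the request from it. The ingredients are the known ones credited above, but we have not found this proof in the literature. It has no interference terms, no retrieval schedule and no distinction between types of nodes or ranges of $k/n$. Decodability follows from the invertibility of one square matrix, and privacy from the invertibility of another. The complete argument is in Sections~\ref{sec:construction} and~\ref{sec:proof} and uses only elementary linear algebra.

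Section~\ref{sec:collusion} is independent of that proof. It derives the two collusion theorems of \cite{TGE} from a second linear equation. The privacy argument given for \cite[Theorem~3]{TGE} fails for some parameters (Remark~\ref{rem:gap}). We show that the theorem is nevertheless true, by a scheme that uses more stripes.

\section{Model}

\noindent{\em Distributed Storage Systems:}
We use the model of \cite{TGE}. Let $1\le k<n$. The files $X^1,\dots,X^m$ are $\alpha\times k$ matrices over $GF(q^w)$. Their rows are called stripes, and the number $\alpha$ of stripes is chosen with the scheme. Stacking the files gives an $m\alpha\times k$ matrix $\X$. The storage code has a $k\times n$ generator matrix $\Lambda$ over $GF(q)$, with columns $\gv_1,\dots,\gv_n$. It is MDS, which means that any $k$ of these columns are linearly independent. It need not be systematic. Node $l$ stores the column vector $\X\gv_l$.

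\noindent{\em PIR:}
The user knows $\Lambda$ and wants the file $X^f$.

\begin{definition}
In a \emph{linear PIR scheme over $GF(q)$ of dimension $\rho$}, the user sends to each contacted node $l$ a random $\rho\times m\alpha$ matrix $Q_l$ over $GF(q)$, chosen independently of the data. The node returns $Q_l\X\gv_l$. The user must be able to compute $X^f$ from the queries and responses.
\end{definition}

\begin{definition}
The scheme achieves \emph{perfect PIR against $b$ colluding nodes} if the joint distribution of the queries to any $b$ nodes does not depend on $f$. The case $b=1$ is that of no collusion.
\end{definition}

\begin{definition}
The \emph{cPoP} of the scheme is the number of downloaded symbols divided by the file size $\alpha k$.
\end{definition}

\section{Main Results}

The first theorem is the main theorem of \cite{TGE}, including the properties that are claimed for the scheme there. Our scheme is different, but it has the same number of stripes and the same dimension.

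\begin{theorem}\label{th:main}
Consider a DSS that uses an $(n,k)$ MDS code over $GF(q)$, with $k<n$ and $b=1$. The linear scheme over $GF(q)$ in Section~\ref{sec:construction} has $\alpha=n-k$ and $\rho=k$, and it achieves perfect PIR with
\[
cPoP=\frac{1}{1-R},\qquad R=\frac kn .
\]
It is universal: the same queries work for every $(n,k)$ MDS code over $GF(q)$.
\end{theorem}

\begin{theorem}\label{th:collusion}
Consider a DSS that uses an $(n,k)$ MDS code over $GF(q)$, and let $b,\delta$ be positive integers with $N:=b+\delta k\le n$. Put $t=1+Nk\binom{\delta}{2}$. The linear scheme over $GF(q)$ in Section~\ref{sec:construction2} has $\alpha=\delta t$ and $\rho=kt$, and it achieves perfect PIR against $b$ colluding nodes with
\[
cPoP=\frac{b+\delta k}{\delta}.
\]
\end{theorem}

Taking $\delta=1$ gives \cite[Theorem~2]{TGE}, and taking $\delta=\lfloor (n-b)/k\rfloor$ gives \cite[Theorem~3]{TGE}. As in that paper, the queries in the colluding case depend on $\Lambda$.

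\section{PIR Scheme Construction and Proof for $b=1$}

\subsection{PIR scheme construction}\label{sec:construction}

For the given $n,k,q$, fix once and for all an $(n-k)\times n$ parity check matrix $H$ of some $(n,k)$ MDS code over $GF(q)$. The storage code will do, but no relation between $H$ and $\Lambda$ is needed. Any $n-k$ columns of $H$ are independent, since a dependency would be a nonzero codeword with $k$ zeros.

Let $\alpha=n-k$, and let $E_f=[\,0\ \cdots\ I_\alpha\ \cdots\ 0\,]$ be the $\alpha\times m\alpha$ matrix that selects file $f$, so that $E_f\X=X^f$. The user chooses an $n\times m\alpha$ matrix $V$ over $GF(q)$ uniformly among the solutions of
\begin{equation}\label{eq:main}
HV=E_f .
\end{equation}
The query $Q_l$ to node $l$ consists of the $k$ rows $\vv_l,\vv_{l+1},\dots,\vv_{l+k-1}$ of $V$, with indices taken modulo $n$.

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

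\noindent{\em Decodability:}
Each row $\vv_j$ is sent to $k$ nodes $l$, which return $(\vv_j\X)\gv_l$. These $k$ vectors $\gv_l$ are independent, so the user learns $\vv_j\X$. Hence the user knows $V\X$, and $H(V\X)=E_f\X=X^f$.

\noindent{\em Privacy:}
A node sees $k$ rows of $V$. The columns of $H$ that multiply the other $n-k$ rows form an invertible matrix, so every value of these $k$ rows extends to exactly one solution of \eqref{eq:main}. Hence $Q_l$ is uniformly distributed, whatever $f$ is.

\noindent{\em cPoP:}
The user downloads $nk$ symbols for a file of $(n-k)k$ symbols, so $cPoP=\frac{n}{n-k}=\frac1{1-R}$.

Finally, $\Lambda$ does not enter the construction of the queries, so the scheme is universal. \hfill$\blacksquare$

\subsection{Remarks on the scheme}

Nothing in this subsection is needed for the proof. The privacy step also shows how to sample $V$: choose $k$ rows uniformly and solve \eqref{eq:main} for the rest.

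\begin{remark}[One matrix for all fields]\label{rem:H}
The proof uses only that any $n-k$ \emph{cyclically consecutive} columns of $H$ are independent. Hollmann and Tolhuizen \cite[Theorem~2.6]{HT} give a $0$-$1$ matrix that has this property over every finite field. It is $H=[\,I_{n-k}\mid P_{n-k,k}\,]$, where the $a\times c$ matrices $P_{a,c}$ are defined by
\[
P_{a,a}=I_a,\qquad
P_{a,c}=[\,I_a\mid P_{a,c-a}\,]\ \ (c>a),\qquad
P_{a,c}=\begin{bmatrix}I_c\\ P_{a-c,c}\end{bmatrix}\ \ (c<a).
\]
With this choice, equation \eqref{eq:main} does not even depend on $q$.
\end{remark}

\begin{example}
For $(n,k)=(5,2)$, Remark~\ref{rem:H} gives
\[
H=\begin{bmatrix}1&0&0&1&0\\0&1&0&0&1\\0&0&1&1&1\end{bmatrix}.
\]
Let $\ev_{f,s}$ be the row vector that selects stripe $s$ of file $f$, and let $\uv,\uv'$ be independent uniform vectors. The rows of $V$ are
\[
\ev_{f,1}-\uv,\qquad \ev_{f,2}-\uv',\qquad \ev_{f,3}-\uv-\uv',\qquad \uv,\qquad \uv'.
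\]
Each node receives two cyclically adjacent rows. For any $(5,2)$ MDS code, the three stripes are $\vv_1\X+\vv_4\X$, $\vv_2\X+\vv_5\X$ and $\vv_3\X+\vv_4\X+\vv_5\X$. The cPoP is $10/6$.
\end{example}

\begin{remark}[Fewer stripes]
The reduced parameters noted in \cite{TGE} are also available. Let $g=\gcd(n,k)$. Form the queries for the pair $(n/g,k/g)$, with $H$ as in Remark~\ref{rem:H}, and send each query to its own group of $g$ nodes. Every row of $V$ still reaches $k$ nodes, so the same proof applies with $\alpha=(n-k)/g$ and $\rho=k/g$.
\end{remark}

\section{PIR Scheme Construction and Proof for $b\le n-\delta k$}\label{sec:collusion}

\subsection{PIR scheme construction}\label{sec:construction2}

Only nodes $1,\dots,N$ are contacted. Let $\theta$ be the companion matrix of a monic irreducible polynomial of degree $t$ over $GF(q)$. Then $K=GF(q)[\theta]$ is a field of $t\times t$ matrices, and $W=GF(q^w)^t$ is a vector space over $K$. Take $\alpha=\delta t$ and group the stripes $t$ at a time. This makes $\X$ an $m\delta\times k$ matrix with entries in $W$, in which each file occupies $\delta$ rows. A row vector $\vv\in K^{m\delta}$ is a $t\times m\alpha$ matrix over $GF(q)$, so it is an admissible query. Node $l$ answers it with $\vv\X\gv_l\in W$. When $\delta=1$ we have $t=1$ and $K=GF(q)$, and no grouping takes place.

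For each $i=1,\dots,k$, independently, the user chooses row vectors $\vv_1,\dots,\vv_N\in K^{m\delta}$ uniformly among the solutions of
\begin{equation}\label{eq:coll}
\sum_{l=1}^N\theta^{jl}\,\gv_l\vv_l=E_{i,j},\qquad j=0,\dots,\delta-1,
\end{equation}
and sends $\vv_l$ to node $l$. Here $E_{i,j}$ is the $k\times m\delta$ matrix whose only nonzero entry is a $1$ in row $i$ and column $(f-1)\delta+j+1$.

Let $V$ be the matrix with rows $\vv_l$. The left sides of \eqref{eq:coll}, stacked, form $MV$, where $M$ is the $\delta k\times N$ matrix whose $l$th column is the stack of $\gv_l,\theta^l\gv_l,\dots,\theta^{(\delta-1)l}\gv_l$.

\subsection{Proof of Theorem~\ref{th:collusion}}

The following claim is an explicit instance of a known genericity phenomenon. An existence version over large fields is in Sun and Zhang \cite[Lemma~III.2]{SZ}. The proof uses the standard device of isolating a leading term.

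\begin{claim}\label{cl:M}
Any $\delta k$ columns of $M$ are independent over $K$.
\end{claim}

\begin{proof}
Take a set $S$ of $\delta k$ columns and replace $\theta$ by an indeterminate $z$. Laplace expansion along the $\delta$ blocks of $k$ rows gives the determinant as
\[
D(z)=\sum_{(S_0,\dots,S_{\delta-1})}\pm\, z^{\sum_j\sum_{l\in S_j}jl}\ \prod_{j=0}^{\delta-1}\det\Lambda_{S_j}.
\]
The sum is over ordered partitions of $S$ into $k$-sets, and $\Lambda_{S_j}$ consists of the columns of $\Lambda$ indexed by $S_j$. Every product of determinants is nonzero, by the MDS property. If $j<j'$, $l\in S_j$, $l'\in S_{j'}$ and $l>l'$, then exchanging $l$ and $l'$ raises the exponent by $(j'-j)(l-l')>0$. So the largest exponent is attained only by the partition that lists $S$ in increasing order. Thus $D$ is a nonzero polynomial over $GF(q)$. Its degree is at most $Nk\binom\delta2<t$, and therefore $D(\theta)\ne0$.
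\end{proof}

\noindent{\em Decodability:}
In round $i$, node $l$ returns $r_l=\vv_l\X\gv_l=\tr(\gv_l\vv_l\X)$. By \eqref{eq:coll},
\[
\sum_{l=1}^N\theta^{jl}r_l=\tr(E_{i,j}\X),
\]
which is the entry of $X^f$ in row $j+1$ and column $i$. As $i$ and $j$ vary, the user obtains the whole file.

\noindent{\em Privacy:}
Fix any $b$ of the $N$ rows of $V$. By Claim~\ref{cl:M}, the columns of $M$ that multiply the other $\delta k$ rows form an invertible matrix. So every value of the $b$ rows extends to exactly one solution of \eqref{eq:coll}, and these rows are jointly uniform. The rounds are independent given $f$. Hence the queries to any $b$ contacted nodes are jointly uniform, whatever $f$ is. The other nodes receive nothing.

\noindent{\em cPoP:}
The user downloads $Nk$ elements of $W$ for a file of $\delta k$ such elements, so $cPoP=N/\delta$. \hfill$\blacksquare$

\begin{remark}\label{rem:gap}
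For $\delta=1$ this is the scheme of \cite[Theorem~2]{TGE}, described by its defining equation. For $\delta\ge2$ the schemes differ, and some change is necessary. In the extended version of \cite{TGE}, the proof of Theorem~3 splits the first $N$ columns of $\Lambda$ as $[\,B_1\ \cdots\ B_\delta\ P\,]$, with each $B_j$ square. It asserts that the block rows $[\,0\ \cdots\ B_j\ \cdots\ 0\ \ P\,]$ generate a code of minimum distance $b+1$. That code contains $(xB_1,-xB_2,0,\dots,0)$, which has weight $k+1$ for a suitable $x$. So the assertion fails whenever $\delta\ge2$ and $b>k$. The scheme itself can leak. For the $(4,1)$ repetition code with $b=\delta=2$, nodes $1$ and $2$ receive the same random mask, and the difference of their queries is $\pm(\ev_{2f-1}-\ev_{2f})$. Our repair uses $\delta t$ stripes in place of the $\delta$ used there.
\end{remark}

\section{Comparison to Fundamental Bounds}

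For $m$ files and no collusion, the least possible cPoP is $\frac{1-R^m}{1-R}$ \cite{BU}. The cost in Theorem~\ref{th:main} is its limit as $m\to\infty$. As in \cite{TGE}, the scheme is not optimal for fixed $m$.

The same expression $\frac{1-R^m}{1-R}$ is the optimum for $n$ replicas of which any $k$ may collude \cite{SJ}. Our proof explains one direction of this coincidence. Take any linear scheme over $GF(q)$ for that replicated problem, and send the query meant for replica $j$ to nodes $j-k+1,\dots,j$ modulo $n$. Each node sees $k$ queries, so privacy is preserved. The responses determine what replica $j$ would have answered on each of the $k$ columns of $\X$. Both the download and the file size are multiplied by $k$, so the cPoP is unchanged.

We make no optimality claim for Theorem~\ref{th:collusion}. For generalized Reed--Solomon storage codes, \cite{FGHK} achieves cPoP $\frac{n}{n-k-b+1}$, which is often smaller. Theorem~\ref{th:collusion} applies to every MDS code.

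\section{Conclusion}

The main theorem of \cite{TGE} follows by choosing a random solution of $HV=E_f$ and sending each row of $V$ to $k$ nodes. The user hears $k$ answers per row, which is enough to evaluate that row on the uncoded data. Each node sees only $k$ rows, which are uniformly distributed. Choosing the queries uniformly among the solutions of the decoding equations also proves both collusion theorems of \cite{TGE}.

\end{document}
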